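# Accelerated Inertial Dynamics and Algorithms with Arbitrarily Slow Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for accelerated dynamics driven by a smoothed convex function assume that the smoothing parameter satisfies $\int t\mu(t)\,dt<\infty$. We remove every decay condition for finite-dimensional problems with a bounded solution set, provided the data and the schedule are definable in an o-minimal structure. This follows from a general principle: for a definable time-dependent convex objective, the $o(t^{-2})$ decay of the current optimality gap and the convergence of bounded trajectories hold however slowly the objective settles. The principle also holds in discrete time. Every bounded sequence generated by Nesterov's method on a definable family of smooth convex functions converges. For dual-penalty smoothing we find the sharp damping threshold for the fast rate and determine the closure of the set of attainable limits. For log-sum-exp smoothing of analytic convex objectives, all trajectories converge to the lexicographic minimax point if and only if $\lim\mu(t)\log t$ is at least an explicit constant.

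## 1. Introduction

A common way to minimize a nonsmooth convex function is to run a fast smooth method on a surrogate that is sharpened along the way. We consider
$$
\min_{x\in\mathbb R^n}\ \varphi(x):=\max_{\lambda\in Q}\langle\lambda,g(x)\rangle ,
$$
where $g=(g_1,\dots,g_m)$ has convex components and $Q\subset\mathbb R^m_+$ is compact and convex. The surrogate is Nesterov's dual-penalty smoothing [18],
$$
\varphi_\mu(x):=\max_{\lambda\in Q}\{\langle\lambda,g(x)\rangle-\mu\mathcal D(\lambda)\}.
$$
Adly, Maulén and Vilches [1], following Qu and Bian [19], study
$$
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla\varphi_{\mu(t)}(x(t))=0 \tag{1}
$$
in Hilbert spaces. They obtain $o(t^{-2})$ rates and weak convergence when $\alpha>3$ and $\int t\mu(t)\,dt<\infty$.

That condition makes the smoothing an integrable perturbation of the usual Lyapunov inequality, and it has two costs. The Lipschitz bound $1/\mu(t)$ must grow faster than $t^2$. Moreover, the smoothing vanishes too soon to select among minimizers, so in multiobjective problems the limit is only known to be weakly Pareto optimal. We ask what happens without the condition.

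For first-order flows, slow schedules are well understood. Attouch and Cominetti [6] treat strongly convex approximations, Baillon and Cominetti [8] the exponential penalty in linear programming, and Cominetti and Courdurier [11] more general penalty schemes. With inertia, a moving potential does work on the trajectory, and the damping $\alpha/t$ removes this energy slowly. The direct bound on the work done after time $t$ is of order $\mu(t)$, whereas the convergence argument needs energy $o(t^{-2})$. For $\mu(t)=1/\log t$ the two are far apart.

For a fixed objective, convergence is known for $\alpha>3$ [4, 10] and for $\alpha=3$ [9, 16]. See [20] for the differential equation, [3, 5, 7] for rates with smaller damping, and [23, 24] for recent nonconvergent examples. Among discrete smoothing schemes, Tran-Dinh [21] obtains the value rate $O(1/k)$. Wu and Bian [22] obtain convergent iterates with the rate $o(\log^s k/k)$, $1/2<s\le1$, for $\alpha>3$ and schedules that satisfy a summability condition.

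We treat a general time-dependent convex objective $f(t,x)$, both in the equation
$$
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(t,x(t))=0 \tag{2}
$$
and in Nesterov's method, with the step size absorbed in $f$:
$$
y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad x_k=y_k-\nabla f(k,y_k),\qquad \beta_k=1-\frac{\alpha}{k}+O(k^{-3/2}). \tag{3}
$$
Nesterov's original momentum corresponds to $\alpha=3$. Our contributions are the following.

- **A general convergence theorem.** If $f$ is definable and $\alpha$ exceeds a threshold determined by the width of its sublevel sets, bounded solutions of (2) and (3) converge, and the current optimality gap is $o(t^{-2})$ (Theorem 3.4). For (3) with the usual step size restriction, $\alpha>2$ always suffices (Theorem 3.5).
- **Smoothing without a decay condition.** If $\mu(t)=t^{-r+o(1)}$ is definable and tends to zero, trajectories of (1) converge for $\alpha>\min\{3,2+r/2\}$ (Theorem 4.1). The discrete scheme has convergent iterates, also for the schedule that gives the rate $O(1/k)$ (Theorem 4.2).
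- **An exact selection law.** We identify the closure of the set of limits and compute it for log-sum-exp smoothing (Theorem 4.3).
- **Sharpness.** The threshold for (1) is sharp for the fast rate. For a schedule that is only smooth and monotone, convergence can fail for three affine functions on the line (Section 4.4).

The main tool is an affine vector field that follows the motion of a sublevel set of $f(t,\cdot)$. Testing the equation against this field converts the work of the potential into a change of the damping coefficient, up to an error that o-minimality makes small. The change of frame is in the spirit of classical adiabatic theory. The error bound adapts the extremal-curve argument of Kurdyka [17] and of Daniilidis and Drusvyatskiy [13].

Section 2 fixes the setting, Section 3 proves the general theorems, and Section 4 applies them to smoothing. Two technical proofs and a first-order comparison are in the appendix.

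## 2. Mathematical Preliminaries and the Penalty Framework

### 2.1. Preliminaries and notation

We write $\mathbb B$ for the closed unit ball, $\nabla$ for the gradient in $x$, and $C$ for constants that may change from line to line.

Fix an o-minimal expansion of the real field in which $\exp$ is definable. The main example is $\mathbb R_{\mathrm{an},\exp}$, which contains all semialgebraic sets, $\exp$, $\log$, and the restrictions of real-analytic functions to closed balls. We use the following standard facts [14].

- **(O1)** Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
- **(O2)** A definable real function $u$ on a half-line is eventually $C^2$ and monotone. Hence $u'$ has a limit in $[-\infty,\infty]$, equal to $\lim u(\tau)/\tau$. If $u$ is bounded, then $u'\to0$ and $u'$ is integrable near infinity.
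- **(O3)** Given finitely many definable subsets of $\mathbb R^2$, there are definable functions $\psi_1<\dots<\psi_N$ on a half-line with the following property. With $\psi_0=-\infty$ and $\psi_{N+1}=+\infty$, each open band between consecutive graphs is contained in or disjoint from each set. A definable function on an open subset of $\mathbb R^2$ is $C^2$ off a relatively closed definable set with empty interior.

We also use John's theorem: for every convex body $K\subset\mathbb R^n$ there are a point $c$ and an invertible matrix $A$ with $c+A\mathbb B\subset K\subset c+nA\mathbb B$.

### 2.2. Penalty framework

**Hypothesis 1.** The set $Q\subset\mathbb R^m_+$ is nonempty, compact and convex. The penalty $\mathcal D:Q\to[0,\mathcal C]$ is lower semicontinuous and $\sigma$-strongly convex. Each $g_i:\mathbb R^n\to\mathbb R$ is convex with locally Lipschitz gradient. The set $\operatorname{argmin}\varphi$ is nonempty and bounded. Finally, $Q$, $\mathcal D$ and the restrictions of $g$ to closed balls are definable.

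All the sets and penalties in the examples of [1] are definable in $\mathbb R_{\mathrm{an},\exp}$. Let $\lambda^\mu(x)$ be the maximizer that defines $\varphi_\mu(x)$. By [1, Propositions 2.1 and 2.2],
$$
0\le\varphi-\varphi_\mu\le\mathcal C\mu,\qquad \partial_\mu\varphi_\mu=-\mathcal D(\lambda^\mu),\qquad \nabla\varphi_\mu=\sum_i\lambda^\mu_i\nabla g_i, \tag{4}
$$
and $\nabla\varphi_\mu$ is $C(1+1/\mu)$-Lipschitz on each ball. Since $\varphi_\mu(x)=\mu(\mathcal D+\iota_Q)^*(g(x)/\mu)$, the surrogate is jointly $C^1$ in $(\mu,x)$. The function $\varphi$ is coercive, and the minimizers of $\varphi_\mu$ lie in $\{\varphi\le\min\varphi+\mathcal C\mu\}$.

**Hypothesis 2.** The schedule $\mu:[1,\infty)\to(0,\infty)$ is $C^1$, definable, and tends to $0$.

By (O2), $\mu$ is eventually decreasing, and
$$
r:=\lim_{t\to\infty}\frac{-t\dot\mu(t)}{\mu(t)}=\lim_{t\to\infty}\frac{\log(1/\mu(t))}{\log t}\in[0,\infty]
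$$
exists. The schedules $t^{-r}$ with $r>0$, $1/\log(1+t)$ and $1/\log\log(2+t)$ all qualify.

**Lemma 2.1.** *Assume Hypotheses 1 and 2, and let $\alpha>0$. Cauchy data at any time $t_1\ge1$ determine a unique solution of (1) on $[1,\infty)$. Both $x$ and $\dot x$ are bounded.*

*Proof.* The function $W=\frac12\|\dot x\|^2+\varphi_\mu(x)+\mathcal C\mu$ dominates $\frac12\|\dot x\|^2+\varphi(x)$. As in [1],
$$
\dot W=-\tfrac{\alpha}{t}\|\dot x\|^2+\dot\mu\,(\mathcal C-\mathcal D(\lambda^\mu)).
$$
Gronwall's lemma and coercivity extend the local solution in both time directions. Once $\mu$ decreases, $W$ is nonincreasing. ∎

## 3. Inertial Dynamics with Vanishing Damping

Throughout this section $\alpha>0$ and the following holds.

**Hypothesis 3.** The set $X\subset\mathbb R^n$ is a closed ball. The function $f:[1,\infty)\times\mathbb R^n\to\mathbb R$ is $C^1$, convex in $x$, and definable on $[1,\infty)\times X$. For some $N$, $\sup_X\|\nabla f(t,\cdot)\|=O(t^N)$.

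Put
$$
V(t,x):=f(t,x)-\min_Xf(t,\cdot),
$$
and let $\bar x(t)$ be a definable minimizer on $X$. Let $\rho(t,E)$ be the largest radius of a ball contained in $\{x\in X:V(t,x)\le E\}$. For $q\ge0$ define the *width exponent*
$$
\omega(q):=\lim_{t\to\infty}\frac{\log\big(1/\rho(t,t^{2q-2})\big)}{\log t}.
$$
The limit exists by (O2). It is nonnegative, finite by the gradient bound, and nonincreasing in $q$.

A definable path $z(t)\in X$, defined for large $t$, is *admissible* if
$$
\int^\infty t\,V(t,z(t))\,dt<\infty .
$$
By (O2), this is equivalent to $\sum_k kV(k,z(k))<\infty$. It implies $t^2V(t,z(t))\to0$, and every admissible path converges and eventually has finite length. Let $\mathcal S$ be the closure of the set of limits of admissible paths. It is nonempty because $\bar x$ is admissible.

A *motion* is either of the following:

- a solution of (2) that stays in $X$;
- a solution of (3) with all $x_k,y_k$ in a compact subset of $\operatorname{int}X$, where each $\nabla f(k,\cdot)$ is $1$-Lipschitz on $X$.

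We use the time $\tau=\log t$, denote $\tau$-derivatives by primes, and put $U(\tau,x)=t^2V(t,x)$. For a continuous motion let $p=t\dot x$, so that
$$
x'=p,\qquad p'=-(\alpha-1)p-\nabla U(\tau,x). \tag{5}
$$
A discrete motion is defined at the times $\tau_k=\log k$, with $p_k=k(x_k-x_{k-1})$. In both cases $\mathbb T$ denotes the set of times, and
$$
P:=U(\tau,x),\qquad H:=\tfrac12\|p\|^2+P .
$$
For a quantity $u$ attached to a discrete motion, $\int_a^bu$ means $\sum_{a<\tau_k\le b}u_k/k$.

### 3.1. Transport of sublevel sets

Given $q\ge0$ and $\ell\in\mathbb R$, set
$$
L(\tau)=e^{\ell+q\tau},\qquad \Psi=U/L^2,\qquad K(\tau)=\{x\in X:\Psi(\tau,x)\le1\}.
$$
We only consider $\tau$ so large that $\min_Xf$, and hence $\Psi$, is $C^1$.

Let $\theta>0$. Let $\varepsilon$ be a $C^1$ function on an interval $I$, with $e^{-\tau/2}\le\varepsilon\le1$ and $|\varepsilon'|\le\varepsilon$. A *$(\theta,\varepsilon)$-transport* on $I$ is a $C^1$ vector field $\chi(\tau,x)$, affine in $x$ with linear part $B(\tau)$, such that

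- **(T1)** $\|B\|\le\theta+1$, and $\langle B\xi,\xi\rangle\ge-\theta\|\xi\|^2$ for all $\xi$;
- **(T2)** $\|\chi\|\le\varepsilon$ on $K(\tau)$, and $\|\partial_\tau\chi\|\le\varepsilon$ on $X$;
- **(T3)** $\partial_\tau\Psi+\langle\nabla\Psi,\chi\rangle\le\varepsilon$ on $K(\tau)$.

Thus $\Psi$ almost decreases along the flow of $\chi$, and this flow contracts lengths at rate at most $\theta$.

**Proposition 3.1.** *Let $q\ge0$ and $\theta>\omega(q)$.*

*(i) For every $\ell$ there is a $(\theta,\varepsilon)$-transport on a half-line, with $\varepsilon$ integrable and tending to $0$.*

*(ii) Let $b_j\to\infty$, $\ell_j=o(b_j)$, $T>0$ and $\delta\in(0,1]$. There is $\eta\in[1,2]$ such that, for infinitely many $j$, the level $\ell=\ell_j+\eta$ admits a $(\theta,\delta)$-transport on $[b_j-T,b_j]$.*

The proof is in Appendix A.1.

### 3.2. Energy estimates

**Proposition 3.2.** *Consider a motion and times $a<b$ in $\mathbb T$, with $a$ large.*

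*(i) Suppose that on $[a,b]$ there is a $(\theta,\varepsilon)$-transport, $L\ge1$, and $H\le L^2/2$. With $\nu=\alpha-1+q-\theta$,*
$$
\frac{H(b)}{L(b)^2}+\nu\int_a^b\frac{\|p\|^2}{L^2}\le\frac{H(a)}{L(a)^2}+C\Big(\varepsilon(a)+\int_a^b\varepsilon\,d\tau\Big). \tag{6}
$$
*The constant and the required size of $a$ do not depend on $\ell$, $\varepsilon$, $\chi$ or $b$.*

*(ii) For every admissible $z$ there are a constant $C$ and a function $\varrho(a)\to0$ with the following property. If $M\ge1$ and $\|p\|\le M$ on $[a,b]$, then*
$$
\frac{\alpha-1}{2}\Big[\|x-z\|^2\Big]_a^b+\int_a^bP\le C\Big(\|p(a)\|+\|p(b)\|+\int_a^b\|p\|^2+M\varrho(a)\Big). \tag{7}
$$

*In continuous time both estimates are uniform over all solutions that lie in $X$ on $[a,b]$.*

*Proof.* We treat continuous time here and discrete time in Appendix A.2.

(i) The assumptions give $x(\tau)\in K(\tau)$ and $\|p\|\le L$. Let
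$$
\mathcal E=\frac{H-\langle p,\chi(\tau,x)\rangle}{L^2},
$$
so that $|\mathcal E-H/L^2|\le\varepsilon$. By (5),
$$
\mathcal E'=\frac{-(\alpha-1+q)\|p\|^2-\langle p,Bp\rangle+\langle p,(\alpha-1+2q)\chi-\partial_\tau\chi\rangle}{L^2}+\partial_\tau\Psi+\langle\nabla\Psi,\chi\rangle .
$$
Properties (T1)–(T3) yield $\mathcal E'\le-\nu\|p\|^2/L^2+C\varepsilon$. Integrate, and use $\varepsilon(b)\le\varepsilon(a)+\int_a^b\varepsilon\,d\tau$.

(ii) Let $w=\langle p,x-z\rangle+\frac{\alpha-1}{2}\|x-z\|^2$. By (5) and convexity,
$$
w'=\|p\|^2-\langle\nabla U,x-z\rangle-\langle p+(\alpha-1)(x-z),z'\rangle\le\|p\|^2-P+U(\tau,z)+CM\|z'\| .
$$
Integrate, and take $\varrho(a)=\int_a^\infty(U(\tau,z)+\|z'\|)\,d\tau$. ∎

### 3.3. Asymptotic convergence

Along any motion, $H$ grows at most polynomially in $t$. In continuous time this follows from $\frac{d}{dt}(t^\alpha\dot x)=-t^\alpha\nabla f$ and Hypothesis 3. In discrete time it follows from $\|p_k\|\le Ck$. The *growth exponent* of the motion is
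$$
q:=\limsup_{\tau\to\infty}\frac{\log(1+H(\tau))}{2\tau}\in[0,\infty).
$$

The next result gives the a priori bound that replaces the integrability of $t\mu(t)$. The choice of times in its proof is the classical device of Pólya peaks.

**Proposition 3.3.** *If $H$ is unbounded, its growth exponent satisfies $\alpha+q\le1+\omega(q)$.*

*Proof.* Suppose not, and choose $\theta>\omega(q)$ with $\nu=\alpha-1+q-\theta>0$.

For each $j\ge1$, the function $H(\tau)e^{-2(1-1/j)q\tau}$ is unbounded. Choose $b_j\ge j$ in $\mathbb T$ at which it is at least $j$ and at least as large as at all earlier times. Define $\ell_j$ by $H(b_j)=e^{2(\ell_j+qb_j)}$. Then $\ell_j+qb_j\to\infty$. Also $\ell_j\ge-qb_j/j$ and $\limsup\ell_j/b_j\le0$, so $\ell_j=o(b_j)$.

Fix $T\ge6$. Choose $\delta\in(0,1]$ with $C\delta(1+T)\le e^{-4}/2$, where $C$ is the constant in (6). Take $\eta$ and a large $j$ from Proposition 3.1(ii), and let $L=e^{\ell_j+\eta+q\tau}$. On the window $[b_j-T,b_j]$ we have $L\to\infty$ uniformly as $j\to\infty$, and
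$$
\frac{H}{L^2}\le e^{-2+2qT/j}\le\frac12,\qquad \frac{H(b_j)}{L(b_j)^2}\ge e^{-4}.
$$
Apply (6) with $b=b_j$. For every $a\in\mathbb T$ in the window,
$$
\frac{H(a)}{L(a)^2}\ge\frac{e^{-4}}2,\qquad \nu\int_a^{b_j}\frac{\|p\|^2}{L^2}\le1 . \tag{8}
$$

The window contains $\lfloor T/3\rfloor$ disjoint intervals with endpoints in $\mathbb T$ and lengths in $[1,2]$. On one of them, say $(a,b]$, we have $\int_a^b\|p\|^2/L^2\le C/T$. Estimate (7) with $z=\bar x$ and $M=L(b)$ gives
$$
\int_a^bP\le C\Big(L(b)+\int_a^b\|p\|^2\Big).
$$
Since $L$ varies by a factor of at most $e^{2q}$ on $[a,b]$,
$$
\int_a^b\frac{H}{L^2}\le\frac CT+\frac{C}{L(b)},
$$
with $C$ independent of $T$ and $j$. By (8), the left side is at least $e^{-4}/4$. Taking first $T$ and then $j$ large gives a contradiction. ∎

**Theorem 3.4.** *Assume Hypothesis 3 and $\alpha>1+\omega(0)$.*

*(i) Every motion satisfies $H\to0$ and $\int^\infty H<\infty$. In particular,*
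$$
V(t,x(t))=o(t^{-2}),\quad\|\dot x(t)\|=o(t^{-1}),
$$
*and in discrete time $V(k,x_k)=o(k^{-2})$ and $\|x_k-x_{k-1}\|=o(k^{-1})$.*

*(ii) Every motion converges to a point of $\mathcal S$.*

*(iii) Every point of $\mathcal S\cap\operatorname{int}X$ lies in the closure of the set of limits of continuous motions, where motions may start at any time.*

*Proof.* (i) Since $\omega(q)\le\omega(0)$, Proposition 3.3 shows that $H$ is bounded. Take $q=0$, a constant $L\ge1$ with $H\le L^2/2$, and $\theta\in(\omega(0),\alpha-1)$. Use the transport of Proposition 3.1(i).

By (6), $\int^\infty\|p\|^2<\infty$ and $\sup_{b>a}H(b)\le H(a)+o(1)$ as $a\to\infty$. Hence $H$ converges. By (7) with $z=\bar x$, we also have $\int^\infty P<\infty$. Thus $H$ is integrable, and its limit is zero.

(ii) We use Opial's argument with moving reference points, as in [6, 8]. Let $z$ be admissible. By (i), the right side of (7) tends to zero as $a\to\infty$, uniformly in $b>a$. Since $\alpha>1$, the distance $\|x-z\|$ converges. By approximation, $\|x(\tau)-z_*\|$ converges for every $z_*\in\mathcal S$. It therefore suffices to find one cluster point of the motion in $\mathcal S$.

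Suppose there is none. Cover the compact set of cluster points by finitely many open balls whose closures miss $\mathcal S$. Let $Y$ be the intersection of $X$ with the union of these closures. Then $Y$ is compact and definable, and the motion eventually stays in $Y$.

Choose a definable minimizer $z(t)$ of $V(t,\cdot)$ on $Y$. For large $\tau\in\mathbb T$ we have $U(\tau,z)\le P(\tau)$, so $z$ is admissible by (i). Its limit belongs to $Y\cap\mathcal S$, a contradiction.

(iii) It suffices to approximate $\lim z$ for an admissible path $z$ with limit in $\operatorname{int}X$. Start a solution at a late time $a$, with $x=z$ and $p=0$. Use the transport of Proposition 3.1(i) with $L=1$.

As long as $x\in X$ and $H\le1/2$, estimate (6) bounds $H$ and $\int\|p\|^2$ by a quantity that tends to zero as $a\to\infty$. Estimate (7) then does the same for $\|x-z\|$. For large $a$, continuity shows that neither restriction is ever violated. The solution is therefore a motion, and its limit is as close to $\lim z$ as we wish. ∎

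For the algorithm, the step size restriction controls the width exponent. This gives a statement with no assumption on minimizers or on the rate at which $f(k,\cdot)$ changes.

**Theorem 3.5.** *Let $f$ be $C^1$, convex in $x$, and definable on $[1,\infty)\times X$ for every closed ball $X$. Suppose that each $\nabla f(k,\cdot)$ is $1$-Lipschitz and that $\alpha>2$. Then every bounded sequence generated by (3) converges, and $\|x_k-x_{k-1}\|=o(1/k)$.*

*Proof.* Choose $X$ containing all the balls $x_k+\mathbb B$ and $y_k+\mathbb B$. The vectors $\nabla f(k,y_k)=y_k-x_k$ are bounded. Hence $\sup_X\|\nabla f(t,\cdot)\|$ is bounded on the integers, and by (O2) for all large $t$. So Hypothesis 3 holds.

Let $q$ be the growth exponent and $G_k=\nabla f(k,\bar x(k))$. Since $\langle G_k,x-\bar x(k)\rangle\ge0$ for $x\in x_k+\mathbb B$,
$$
\|G_k\|\le\langle G_k,x_k-\bar x(k)\rangle\le V(k,x_k)\le k^{2q-2+o(1)}.
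$$
If $x\in X$, $\|x-\bar x(k)\|\le1/k$ and $k$ is large, then
$$
V(k,x)\le\frac{\|G_k\|}{k}+\frac1{2k^2}\le k^{2q-2}.
$$
These points contain a ball of radius $1/(2k)$, so $\omega(q)\le1$. By Proposition 3.3, $H$ is bounded. Thus $q=0$ and $\omega(0)\le1$, and Theorem 3.4 applies. ∎

## 4. Applications

In this section we write
$$
\Gamma(t,x):=\varphi_{\mu(t)}(x)-\min\varphi_{\mu(t)}.
$$
By (4), $\varphi(x)-\min\varphi\le\Gamma(t,x)+\mathcal C\mu(t)$. Let $\mathcal S_\mu$ be the closure of the set of limits of bounded definable paths $z$ with $\int^\infty t\,\Gamma(t,z(t))\,dt<\infty$. It is a subset of $\operatorname{argmin}\varphi$ and does not depend on $\alpha$.

### 4.1. Dual-penalty smoothing

**Theorem 4.1.** *Assume Hypotheses 1 and 2, and let $\alpha_*=\min\{3,\,2+r/2\}$.*

*(i) If $\alpha>\alpha_*$, every solution of (1) converges to a minimizer of $\varphi$, and*
$$
\|\dot x(t)\|^2+\Gamma(t,x(t))=o(t^{-2}),\qquad \varphi(x(t))-\min\varphi\le\mathcal C\mu(t)+o(t^{-2}).
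$$
*As the Cauchy data at $t=1$ vary, the limits form a dense subset of $\mathcal S_\mu$.*

*(ii) If $0<\alpha\le\alpha_*$, every solution satisfies*
$$
\|\dot x(t)\|^2+\Gamma(t,x(t))\le t^{-\gamma+o(1)},\qquad\gamma:=\max\{2\alpha/3,\ \alpha-r/2\}.
$$

*Proof.* Take $f(t,x)=\varphi_{\mu(t)}(x)$. By Lemma 2.1, there is a ball $X$ whose interior contains the trajectory, $\operatorname{argmin}\varphi$, and all minimizers of the functions $\varphi_{\mu(t)}$. Then Hypothesis 3 holds, $V=\Gamma$, and $\mathcal S=\mathcal S_\mu$. The growth exponent is at most $1$ because $\dot x$ and $\Gamma$ are bounded along the trajectory.

On $X$,
$$
\Gamma(t,x)\le C\min\big\{\|x-\bar x(t)\|,\ \|x-\bar x(t)\|^2/\mu(t)\big\}.
$$
Consequently,
$$
\omega(q)\le\min\{2-2q,\ 1-q+r/2\}\qquad(0\le q\le1).
$$
In particular $1+\omega(0)\le\alpha_*$. Part (i) follows from Theorem 3.4, since Lemma 2.1 extends solutions started at late times back to $t=1$.

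In part (ii) we have $\gamma\le2$, so only the case of unbounded $H$ needs attention. Proposition 3.3 then gives $3q\le3-\alpha$ and $2q\le2+r/2-\alpha$. Together these say that $2-2q\ge\gamma$. ∎

The discrete counterpart uses steps proportional to $\mu_k=\mu(k)$:
$$
y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad x_k=y_k-s\mu_k\nabla\varphi_{\mu_k}(y_k),\qquad x_{-1}=x_0 . \tag{9}
$$

**Theorem 4.2.** *Assume Hypotheses 1 and 2 with $r<2$, and let $\beta_k$ be as in (3) with $\alpha>2$. For each $x_0$ and all sufficiently small $s>0$, the sequence (9) converges to a minimizer of $\varphi$, and*
$$
\Gamma(k,x_k)=o\Big(\frac1{k^2\mu_k}\Big),\qquad\varphi(x_k)-\min\varphi\le\mathcal C\mu_k+o\Big(\frac1{k^2\mu_k}\Big).
$$
*For $\mu_k=c/k$, the iterates converge and the value gap is $O(1/k)$.*

*Proof.* We have $\mu_k/\mu_{k-1}=1-(r+o(1))/k$. So there is $k_0$ such that $0\le\beta_k\le1$ and $\beta_k^2\mu_{k-1}\le\mu_k\le\mu_{k-1}$ for $k>k_0$. Put
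$$
W_k=\varphi_{\mu_k}(x_k)+\mathcal C\mu_k+\frac{\|x_k-x_{k-1}\|^2}{2s\mu_k},\qquad \overline W=\varphi(x_0)+\mathcal C\sup\mu+1 .
$$
Let $Z=\{\varphi\le\overline W\}$, and let $X$ be a ball containing $Z+3\mathbb B$. For small $s$:

- each $s\mu_k\nabla\varphi_{\mu_k}$ is $1$-Lipschitz and bounded by $1$ on $X$;
- $2s(\overline W-\min\varphi)\sup\mu\le1$;
- the points $x_k,y_k$ with $k\le k_0$ equal $x_0+O(s)$, so $W_{k_0}\le\overline W$.

Suppose $k>k_0$ and $W_{k-1}\le\overline W$. Then $x_{k-1}\in Z$ and $\|x_{k-1}-x_{k-2}\|\le1$, so $y_k,x_k\in Z+2\mathbb B$. The descent lemma and convexity give
$$
\varphi_{\mu_k}(x_k)+\frac{\|x_k-x_{k-1}\|^2}{2s\mu_k}\le\varphi_{\mu_k}(x_{k-1})+\frac{\beta_k^2\|x_{k-1}-x_{k-2}\|^2}{2s\mu_k}.
$$
By (4), $\varphi_\mu+\mathcal C\mu$ is nondecreasing in $\mu$. Hence $W_k\le W_{k-1}$.

By induction, (9) is a motion in $X$ for $f(t,x)=s\mu(t)\varphi_{\mu(t)}(x)$. The global minimizers of $f(k,\cdot)$ lie in $Z$, so $V(k,x)\le\frac12\|x-\bar x(k)\|^2$ and $\omega(0)\le1$. Theorem 3.4 gives convergence and the rates. The limit minimizes $\varphi$ because $k^2\mu_k\to\infty$. ∎

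### 4.2. Multiobjective optimization

Let the $g_i$ be convex and real-analytic on $\mathbb R^n$. Let $\varphi=\max_ig_i$, and take the entropic smoothing with a positive prior $u$:
$$
\varphi_\mu=\mu\log\Sigma_\mu,\qquad\Sigma_\mu(x)=\sum_iu_ie^{g_i(x)/\mu}.
$$
Assume Hypothesis 1 and put $v=\min\varphi$.

Let $x^\sharp$ minimize, in lexicographic order, the vector $g(x)$ sorted in decreasing order. This *lexicographic minimax point* exists by compactness and is Pareto optimal. The convergence of the minimizers of $\varphi_\mu$ to $x^\sharp$ goes back to Cominetti and San Martín [12] and Alvarez [2]. The translation argument below comes from that line of work.

A *direction of constancy* of $g_i$ is a vector $d\ne0$ such that $g_i$ is constant on every line parallel to $d$. Let $\Delta$ be the least $\delta\ge0$ for which the functions $g_i$ with $g_i(x^\sharp)\ge v-\delta$ have no common direction of constancy. It exists because $\operatorname{argmin}\varphi$ is bounded.

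**Theorem 4.3.** *Assume also Hypothesis 2, and let $\kappa=\lim_{t\to\infty}\mu(t)\log t\in[0,\infty]$. Then*
$$
\mathcal S_\mu=\big\{x:\ g_i(x)\le\max\{g_i(x^\sharp),\,v-2\kappa\}\ \text{ for all } i\big\}. \tag{10}
$$
*For $\alpha>\alpha_*$, all solutions of (1) converge to $x^\sharp$ if and only if $\kappa\ge\Delta/2$. The limit in Theorem 4.2 also belongs to the set (10).*

*Proof.* For $x\ne x^\sharp$, put $d=x^\sharp-x$. Let $J$ be the set of indices $i$ for which $g_i$ is not constant on $[x,x^\sharp]$. If $i\notin J$, then $g_i$ is constant on the whole line by analyticity, and on all parallel lines by convexity. In particular $J\neq\emptyset$.

Define the convex function $G(s)=\max_{i\in J}g_i(x+sd)$ on $[0,1]$. Lexicographic optimality gives $G(s)\ge G(1)$. If $G(0)=G(1)$, then $G$ is constant. Some $g_i$ with $i\in J$ then takes one value infinitely often on the segment, contrary to analyticity. Therefore
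$$
G(0)>G(1). \tag{11}
$$
This also shows that $x^\sharp$ is unique.

*First inclusion.* Let $z(t)\to x\ne x^\sharp$, with $\Gamma(t,z(t))\to0$. Then $\varphi(x)=v$. The terms with $i\notin J$ cancel in $\Sigma_\mu(z)-\Sigma_\mu(z+d)$. Using (11) and $\mu=e^{o(1)/\mu}$, we get
$$
\Gamma(t,z(t))\ge\mu\,\frac{\Sigma_\mu(z)-\Sigma_\mu(z+d)}{\Sigma_\mu(z)}=\exp\frac{G(0)-v+o(1)}{\mu(t)} . \tag{12}
$$
Since $\Gamma(t,\bar x(t))=0$, this shows first that $\bar x(t)\to x^\sharp$.

Now let $z$ be admissible for (1) or for (9). In both cases $\Gamma(t,z(t))\to0$, and $t^2\mu(t)\Gamma(t,z(t))\le1$ for large $t$. If its limit $x$ differs from $x^\sharp$, then (12) forces $G(0)\le v-2\kappa$. Thus $g_i(x)\le v-2\kappa$ for $i\in J$, and $g_i(x)=g_i(x^\sharp)$ for $i\notin J$. So $x$ lies in the closed set on the right of (10). This also proves the claim about Theorem 4.2.

*Second inclusion.* Let $x\ne x^\sharp$ lie in the right side of (10). An index $i\in J$ attaining $G(0)$ satisfies $g_i(x)>g_i(x^\sharp)$ by (11). Hence $G(0)\le v-2\kappa$, and in particular $\kappa<\infty$.

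Fix $s\in(0,1)$. By convexity $G(s)<v-2\kappa$. The path $z(t)=\bar x(t)-(1-s)d$ tends to $x+sd$, and for some $\epsilon>0$ and all large $t$,
$$
\Gamma(t,z(t))\le\mu\,\frac{\sum_{i\in J}u_ie^{g_i(z)/\mu}}{\Sigma_\mu(\bar x)}=\exp\frac{G(s)-v+o(1)}{\mu(t)}\le t^{-2-\epsilon}.
$$
So $z$ is admissible. Letting $s\to0$ gives $x\in\mathcal S_\mu$.

*The threshold.* Let $I=\{i:g_i(x^\sharp)\ge v-2\kappa\}$. If the $g_i$ with $i\in I$ have a common direction of constancy $d$, then $x^\sharp+\epsilon d\in\mathcal S_\mu$ for small $\epsilon$. Conversely, if $x\in\mathcal S_\mu\setminus\{x^\sharp\}$, then $G(1)<v-2\kappa$. So $I\cap J=\emptyset$, and $x^\sharp-x$ is such a direction. Hence $\mathcal S_\mu=\{x^\sharp\}$ exactly when $2\kappa\ge\Delta$. Theorem 4.1(i) completes the proof. ∎

**Example.** Let $g_1=1+x_1^2$ and $g_2=x_2^2$. Then $\operatorname{argmin}\varphi=\{0\}\times[-1,1]$, and only the origin is Pareto optimal. The limits of (1) are dense in $\{x_1=0,\ x_2^2\le\max\{0,1-2\kappa\}\}$. Every power schedule leaves the whole segment available, while $\kappa\ge1/2$ forces convergence to the origin. The logarithmic threshold resembles Hajek's criterion for simulated annealing [15].

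### 4.3. Distributionally robust optimization

When $Q$ is a set of probability vectors, the maximizers over $Q$ of $\Phi(\lambda):=\inf_x\langle\lambda,g(x)\rangle$ are the least favorable distributions. For general $Q$, let $\lambda^\sharp$ be the minimizer of $\mathcal D$ among these maximizers. Slow schedules recover it along with the primal solution.

**Corollary 4.4.** *In Theorem 4.1(i), $\lambda^{\mu(t)}(x(t))\to\lambda^\sharp$ if $\lim t^2\mu(t)>0$. In Theorem 4.2, $\lambda^{\mu_k}(x_k)\to\lambda^\sharp$ if $\lim k\mu_k>0$. Infinite limits are allowed.*

*Proof.* Let $x_\mu$ minimize $\varphi_\mu$, and put $\lambda_\mu=\lambda^\mu(x_\mu)$. By (4), $x_\mu$ minimizes $\langle\lambda_\mu,g(\cdot)\rangle$. Strong concavity in $\lambda$ therefore gives
$$
\tfrac{\sigma\mu}{2}\|\lambda^\mu(x)-\lambda_\mu\|^2\le\varphi_\mu(x)-\min\varphi_\mu .
$$
Under the stated conditions, the right side is $o(\mu)$ along the motion.

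Moreover, $\lambda_\mu$ maximizes $\Phi-\mu\mathcal D$. Hence $\mathcal D(\lambda_\mu)\le\mathcal D(\lambda^\sharp)$ and $\Phi(\lambda_\mu)\ge\max\Phi-\mathcal C\mu$. Semicontinuity and the uniqueness of $\lambda^\sharp$ give $\lambda_\mu\to\lambda^\sharp$. ∎

### 4.4. Sharpness

The first example shows that the rates in Theorem 4.1(i) fail for every $\alpha\le\alpha_*$, and that the exponent in (ii) is optimal.

**Proposition 4.5.** *Let $g=(x,-x)$ on $\mathbb R$, let $Q$ be the simplex, and let $\mathcal D=\frac12(\lambda_1-\lambda_2)^2$. Take $\mu=t^{-r}$ with $r>0$, and $0<\alpha\le\alpha_*$. Every nonzero solution of (1) satisfies*
$$
\liminf_{t\to\infty}t^\gamma\big(\dot x^2+\Gamma(t,x)\big)>0 .
$$

*Proof.* Here $\Gamma$ is the Huber function. It satisfies $\Gamma\le x\Gamma_x\le2\Gamma$ and $t\Gamma_t=r(x\Gamma_x-\Gamma)$. Along the bounded trajectory, $x^2\le C\Gamma$. Put $c=\alpha-\gamma/2$, $l=c(\alpha+1-\gamma)$, and
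$$
\mathcal G=t^\gamma\big(\tfrac12\dot x^2+\Gamma\big)+ct^{\gamma-1}x\dot x+\tfrac l2t^{\gamma-2}x^2 .
$$
Then $\mathcal G=(1+O(1/t))\,t^\gamma(\frac12\dot x^2+\Gamma)$, which is positive for large $t$. Differentiation gives
$$
t\dot{\mathcal G}=t^\gamma\big[(\gamma-r)\Gamma+(r-c)x\Gamma_x\big]+\tfrac l2(\gamma-2)t^{\gamma-2}x^2 .
$$
At the extremes $x\Gamma_x=\Gamma$ and $x\Gamma_x=2\Gamma$, the bracket equals $(3\gamma/2-\alpha)\Gamma$ and $(2\gamma+r-2\alpha)\Gamma$. Both are nonnegative. So $\dot{\mathcal G}\ge-Ct^{-3}\mathcal G$ for large $t$, and $\liminf\mathcal G>0$. ∎

The second example shows that some regularity of the schedule is needed. This is an effect of inertia: the first-order flow converges for every monotone schedule (Appendix A.3).

**Proposition 4.6.** *Let $g=(0,\,x-1,\,-2x-2)$ on $\mathbb R$, with entropic smoothing and uniform prior. For every $\alpha>3$ and all Cauchy data, there is a nonincreasing $C^\infty$ schedule $\mu(t)\to0$ for which the solution of (1) does not converge.*

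*Proof.* The minimizer of $\varphi_\mu$ is $x_\mu=(\mu\log2-1)/3$, which lies in $(-1/2,0)$ for $\mu\le1$. Also $\varphi_\mu\to0$ uniformly on $[-1,1]$.

Fix $\mu_1\le1$ and consider the undamped equation, started at rest at $x_{\mu_1}$. Use the parameter $\mu_1/2$ for a short time. Since $x_{\mu_1/2}\ne x_{\mu_1}$, the solution acquires a velocity $w\ne0$. Then switch to a value $\mu_2\le\mu_1/2$ so small that the oscillation of $\varphi_{\mu_2}$ on $[-1,1]$ is below $w^2/4$. By conservation of energy, $|x|$ reaches $1$ in finite time.

Smooth the two jumps over very short intervals. By continuous dependence, we obtain a smooth nonincreasing transition from $\mu_1$ to $\mu_2$, constant near its ends, during which the undamped solution reaches $|x|>0.9$.

Now consider the damped equation. While $\mu$ is held at $\mu_1$, the state $(x,\dot x)$ tends to $(x_{\mu_1},0)$, by Theorem 3.4. Start the transition at a time so late that the state is near this point and $\alpha/t$ is small. By continuous dependence, the solution passes from $(-1/2,0)$ to $\{|x|>0.8\}$. Repeating the construction from $\mu_2$, and so on, gives the schedule. ∎

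## 5. Concluding Remarks

For definable convex problems, accelerated methods tolerate an objective that settles arbitrarily slowly. The damping required depends on how fast the sublevel sets shrink. The possible limits are determined by the paths whose optimality gap is integrable against $t\,dt$. For smoothing, this removes the condition $\int t\mu<\infty$ and turns the schedule into a means of selecting Pareto optimal points and least favorable distributions.

The proofs use finite dimension and definability throughout, so they do not contain the Hilbert space results of [1, 19]. We have not decided whether trajectories of (1) converge when $1<\alpha\le\alpha_*$, where the fast rate can fail. We also do not claim that $\alpha>2$ is necessary in Theorem 3.5.

## References

1. S. Adly, J. J. Maulén, E. Vilches, *Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization*, arXiv:2601.15208.
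2. F. Alvarez, *Absolute minimizer in convex programming by exponential penalty*, J. Convex Anal. 7 (2000).
3. V. Apidopoulos, J.-F. Aujol, C. Dossal, *The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$*, SIAM J. Optim. 28 (2018).
4. H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, *Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity*, Math. Program. 168 (2018).
5. H. Attouch, Z. Chbani, H. Riahi, *Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$*, ESAIM Control Optim. Calc. Var. 25 (2019).
6. H. Attouch, R. Cominetti, *A dynamical approach to convex minimization coupling approximation with the steepest descent method*, J. Differential Equations 128 (1996).
7. J.-F. Aujol, C. Dossal, A. Rondepierre, *Optimal convergence rates for Nesterov acceleration*, SIAM J. Optim. 29 (2019).
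8. J.-B. Baillon, R. Cominetti, *A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming*, J. Funct. Anal. 187 (2001).
9. R. I. Boţ, J. Fadili, D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, preprint (2025).
10. A. Chambolle, C. Dossal, *On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm"*, J. Optim. Theory Appl. 166 (2015).
11. R. Cominetti, M. Courdurier, *Coupling general penalty schemes for convex programming with the steepest descent and the proximal point algorithm*, SIAM J. Optim. 13 (2002).
12. R. Cominetti, J. San Martín, *Asymptotic analysis of the exponential penalty trajectory in linear programming*, Math. Program. 67 (1994).
13. A. Daniilidis, D. Drusvyatskiy, *Sweeping by a tame process*, Ann. Inst. Fourier 67 (2017).
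14. L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996).
15. B. Hajek, *Cooling schedules for optimal annealing*, Math. Oper. Res. 13 (1988).
16. U. Jang, E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof*, preprint (2025).
17. K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48 (1998).
18. Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. 103 (2005).
19. X. Qu, W. Bian, *Fast inertial dynamic algorithm with smoothing method for nonsmooth convex optimization*, Comput. Optim. Appl. 83 (2022).
20. W. Su, S. Boyd, E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res. 17 (2016).
21. Q. Tran-Dinh, *Adaptive smoothing algorithms for nonsmooth composite convex minimization*, Comput. Optim. Appl. 66 (2017).
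22. F. Wu, W. Bian, *Smoothing accelerated proximal gradient method with fast convergence rate for nonsmooth convex optimization beyond differentiability*, J. Optim. Theory Appl. 197 (2023).
23. *The sharp damping threshold for point convergence of Nesterov flow*, arXiv:2612.10225.
24. *Nonconvergent Nesterov trajectories for smooth convex objectives*, arXiv:2612.36924.

## A. Appendix

### A.1. Proof of Proposition 3.1

Fix $\theta_1\in(\omega(q),\theta)$. All objects below are functions of $(\tau,\ell)$, and primes denote $\partial_\tau$.

**Step 1: a definable frame.** The set $K$ is a convex body. By John's theorem and (O1), choose definably a point $c$, an orthogonal matrix $O$, and numbers $a_1\ge\dots\ge a_n>0$ such that
$$
c+A\mathbb B\subset K\subset c+nA\mathbb B,\qquad A=O\operatorname{diag}(a_i).
$$
The $a_i$ are bounded above by the radius of $X$ and below by $1/n$ times the inradius of $K$.

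For $\ell\le\tilde\ell$, convexity gives
$$
K(\tau,\ell)\subset K(\tau,\tilde\ell)\subset\bar x+e^{2(\tilde\ell-\ell)}\big(K(\tau,\ell)-\bar x\big).
$$
If one ellipsoid contains another, its ordered semiaxes dominate those of the other. Hence
$$
|\log a_i(\tau,\ell)-\log a_i(\tau,\tilde\ell)|\le\log n+2|\ell-\tilde\ell| . \tag{13}
$$
Comparing with $\tilde\ell=0$, we find that for every definable $\psi(\tau)=o(\tau)$,
$$
\lim_{\tau\to\infty}\frac{\log a_i(\tau,\psi(\tau))}{\tau}\in[-\omega(q),0]. \tag{14}
$$

**Step 2: the field.** Where the derivatives exist, set
$$
B_0=A'A^{-1}=O'O^\top+O\operatorname{diag}(a_i'/a_i)O^\top,\qquad\chi_0(x)=c'+B_0(x-c).
$$
The matrix $O'O^\top$ is skew-symmetric. Choose a definable maximizer $\tilde x\in K$ of the continuous function
$$
R(x)=\frac{|\partial_\tau\Psi+\langle\nabla\Psi,\chi_0\rangle|}{1+\|A^\top\nabla\Psi\|}.
$$
The definable functions $\zeta=A^{-1}(\tilde x-c)$ and $h=\Psi(\tau,\tilde x)$ satisfy $\|\zeta\|\le n$ and $0\le h\le1$. Where they are differentiable, $\tilde x'=\chi_0(\tilde x)+A\zeta'$. The chain rule then gives, at $\tilde x$,
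$$
h'=\partial_\tau\Psi+\langle\nabla\Psi,\chi_0\rangle+\langle A^\top\nabla\Psi,\zeta'\rangle .
$$
Since $\tilde x$ is a maximizer,
$$
R\le|h'|+\|\zeta'\|\quad\text{on all of }K. \tag{15}
$$

For $x\in K$ and $\xi\in\mathbb B$, convexity gives $\langle\nabla\Psi(x),c+A\xi-x\rangle\le1$. Therefore
$$
\|A^\top\nabla\Psi(x)\|\le1+\langle\nabla\Psi(x),x-c\rangle . \tag{16}
$$

Define the error
$$
\mathfrak e=|h'|+\|\zeta'\|+\|c'\|+\|c''\|+\|O'\|+\|A'\|+\|B_0'\| .
$$
Fix $\ell$ and an interval on which $c,O,a_i,\zeta,h$ are $C^2$ in $\tau$. Suppose that on this interval, for some $C^1$ function $\varepsilon_1$,
$$
|a_i'/a_i|\le\theta_1,\qquad \max\{\mathfrak e,e^{-\tau/2}\}\le\varepsilon_1\le\varepsilon_*,\qquad|\varepsilon_1'|\le\varepsilon_1, \tag{17}
$$
where $\varepsilon_*\le\min\{1/2,\theta-\theta_1\}$. Put
$$
\chi=\chi_0-\varepsilon_1(x-c),\qquad B=B_0-\varepsilon_1\mathrm{Id}.
$$

The formula for $B_0$ gives (T1). On $K$ we have $\|B_0(x-c)\|\le n\|A'\|$, and everywhere
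$$
\partial_\tau\chi=c''+(B_0'-\varepsilon_1'\mathrm{Id})(x-c)-Bc' .
$$
So (T2) holds with bound $C_0\varepsilon_1$, where $C_0\ge2$ depends only on $n$, $\theta$ and $X$. By (15) and (16), on $K$,
$$
\partial_\tau\Psi+\langle\nabla\Psi,\chi\rangle\le\varepsilon_1\big(1+\|A^\top\nabla\Psi\|-\langle\nabla\Psi,x-c\rangle\big)\le2\varepsilon_1 .
$$
Take $\varepsilon_*\le1/C_0$. Then $\chi$ is a $(\theta,C_0\varepsilon_1)$-transport whenever (17) holds.

**Step 3: proof of (i).** Fix $\ell$. By (O2), all the functions are eventually $C^2$. By (14), $a_i'/a_i$ has a limit in $[-\omega(q),0]$.

The functions $h,\zeta,c,O,A$ are bounded, so their derivatives tend to zero and are integrable. It follows that $c'$ and $B_0$ are eventually bounded, and their derivatives have the same two properties. Thus $\varepsilon_1=\mathfrak e+e^{-\tau/2}$ is definable, integrable, and tends to zero. By (O2), $\varepsilon_1'/\varepsilon_1$ has a limit, which lies in $[-1/2,0]$. So (17) holds on a half-line.

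**Step 4: the exceptional set.** A *strip* is a set
$$
\{(\tau,\ell):\tau\ge\tau_0,\ |\ell-\psi(\tau)|\le\epsilon\},
$$
where $0<\epsilon\le1$ and $\psi$ is definable with $\psi'\to0$. For every $T'>0$, it contains the segment $[\tau,\tau+T']\times\{\psi(\tau)\}$ for all large $\tau$.

Call a definable set *thin* if it contains no strip. A finite union of thin sets is thin. To see this, suppose the union contains a strip and apply (O3) in the coordinates $(\tau,\ell-\psi(\tau))$. A closed subinterval of $(-\epsilon,\epsilon)$ that avoids the limits of the boundary curves gives a smaller strip inside one of the sets.

The following sets are thin.

1. The set where one of the functions above is undefined or not locally $C^2$. It has empty interior by (O3). The next two sets are taken in its complement.
2. The sets $\{|u|\le M,\ \pm u'>\delta'\}$, where $u$ is an entry of $h,\zeta,c,O,A,c'$ or $B_0$, and $M,\delta'>0$. They contain no horizontal segment longer than $2M/\delta'$.
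3. The sets $\{\pm a_i'/a_i>\theta_1\}$.

For the third item, suppose $a_i'/a_i<-\theta_1$ on a strip, and put $u(\tau)=\log a_i(\tau,\psi(\tau))$. Integrating along a horizontal segment and using (13), we get
$$
u(\tau+T')\le u(\tau)-\theta_1T'+\log n+2
$$
for every $T'$ and all large $\tau$. Hence $\lim u(\tau)/\tau\le-\theta_1$, contrary to (14). The other sign gives $\lim u(\tau)/\tau\ge\theta_1>0$, also contrary to (14).

Take the constant $\varepsilon_1=\min\{\varepsilon_*,\delta/C_0\}$. Apply item 2 first to the bounded functions $h,\zeta,c,O,A$. Together with item 3, this shows that $c'$ and $B_0$ are bounded off a thin set, so item 2 applies to them as well. We obtain a thin set $D$ off which all the functions are $C^2$, $|a_i'/a_i|\le\theta_1$, and $\mathfrak e\le\varepsilon_1$.

**Step 5: proof of (ii).** Let $\psi_1<\dots<\psi_N$ be given by (O3) for $D$, and put $s_i=\lim\psi_i'$. Pass to a subsequence along which
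$$
\psi_i(b_j)-\ell_j\to d_i\in[-\infty,\infty]\quad\text{for every }i.
$$
Choose $\eta\in[1,2]$ different from all the $d_i$.

We claim that $\psi_i(\tau)-\ell_j\to d_i$ uniformly for $\tau\in[b_j-T,b_j]$. If $s_i=0$, this holds because $\psi_i'\to0$. If $s_i\ne0$, then $\psi_i(\tau)/\tau\to s_i$ and $\ell_j=o(b_j)$, so the difference tends uniformly to infinity with the sign of $s_i$.

For large $j$, the segment $[b_j-T,b_j]\times\{\ell_j+\eta\}$ therefore lies in one fixed band $\psi_i<\ell<\psi_{i+1}$, with $d_i<\eta<d_{i+1}$. Here $s_0=d_0=-\infty$ and $s_{N+1}=d_{N+1}=+\infty$. This band satisfies $s_i\le0\le s_{i+1}$, and its width has a positive or infinite limit.

The band contains a strip: just above $\psi_i$ if $s_i=0$, just below $\psi_{i+1}$ if $s_{i+1}=0$, and around $\ell=0$ otherwise. It is therefore not contained in $D$, and so it is disjoint from $D$. Thus (17) holds on the segment for large $j$, and Step 2 provides the transport. ∎

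### A.2. Proof of Proposition 3.2 in discrete time

Let $G_k=\nabla f(k,y_k)$. For $z\in X$, the descent lemma and convexity give
$$
V(k,x_k)\le V(k,z)+\langle G_k,y_k-z\rangle-\tfrac12\|G_k\|^2 .
$$
Put
$$
\tilde\beta_k=\frac{k\beta_k}{k-1}=1-\frac{\alpha-1}{k}+O(k^{-3/2}),
$$
so that $kG_k=\tilde\beta_kp_{k-1}-p_k$. Multiplying the inequality by $k^2$ gives
$$
H_k\le U(\tau_k,z)+\tfrac12\tilde\beta_k^2\|p_{k-1}\|^2+k\langle p_k-\tilde\beta_kp_{k-1},\,z-x_{k-1}\rangle . \tag{18}
$$
Write $a=\tau_i$ and $b=\tau_j$, and let $i<k\le j$. A subscript $k$ denotes evaluation at $(\tau_k,x_k)$.

(i) On $[\tau_{k-1},\tau_k]$, solve $\xi'=\chi(\tau,\xi)$ with $\xi(\tau_{k-1})=x_{k-1}$. This interval has length $1/k+O(k^{-2})$, and $\varepsilon$ is comparable to $\varepsilon_k$ on it.

The starting point has $\Psi\le1/2$, and its distance from $\partial X$ is bounded below. By (T2) and (T3), $\xi(\tau)$ therefore stays in $K(\tau)$ when $k$ is large. Moreover $\xi''=\partial_\tau\chi+B\chi=O(\varepsilon_k)$. With $z=\xi(\tau_k)$ we get
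$$
\Psi(\tau_k,z)\le\Psi_{k-1}+C\varepsilon_k/k,\qquad k(z-x_{k-1})=\chi_{k-1}+O(\varepsilon_k/k).
$$
By (T2), we also have
$$
\chi_{k-1}=\chi_k-B_kp_k/k+O(\varepsilon_k/k).
$$
Substitute these relations in (18). Using (T1), $\|p\|\le L$ and $L\ge1$, we obtain
$$
H_k-\langle p_k,\chi_k\rangle\le L_k^2\Psi_{k-1}+\tfrac12\tilde\beta_k^2\|p_{k-1}\|^2-\tilde\beta_k\langle p_{k-1},\chi_{k-1}\rangle+\frac{\theta}{k}\|p_k\|^2+\frac{CL_k^2\varepsilon_k}{k}.
$$

Let $\mathcal E_k=(H_k-\langle p_k,\chi_k\rangle)/L_k^2$. We have $L_k^2/L_{k-1}^2=1+2q/k+O(k^{-2})$ and $k^{-1/2}\le\varepsilon_k$. Division by $L_k^2$ yields
$$
\mathcal E_k\le\mathcal E_{k-1}-\frac{\alpha-1+q}{k}\,\frac{\|p_{k-1}\|^2}{L_{k-1}^2}+\frac{\theta}{k}\,\frac{\|p_k\|^2}{L_k^2}+\frac{C\varepsilon_k}{k}.
$$
Sum over $i<k\le j$. Shifting the index in the first kinetic term costs $O(1/i)$, which is $O(\varepsilon(a))$. Since $|\mathcal E_k-H_k/L_k^2|\le\varepsilon_k$ and $\sum\varepsilon_k/k\le C\int_a^b\varepsilon\,d\tau$, estimate (6) follows.

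(ii) Put $z_k=z(k)$, $d_k=\|z_k-z_{k-1}\|$ and $w_k=\langle p_k,x_k-z_k\rangle$. Then
$$
\langle p_k,x_{k-1}-z_k\rangle=w_k-\|p_k\|^2/k,\qquad\langle p_{k-1},x_{k-1}-z_k\rangle=w_{k-1}+O(Md_k).
$$
Use (18) with $z=z_k$ and divide by $k$:
$$
w_k-w_{k-1}+\frac{\alpha-1}{k-1}w_{k-1}+\frac{P_k}{k}\le\frac{U(\tau_k,z_k)+\|p_k\|^2+\|p_{k-1}\|^2}{k}+CM\big(d_k+k^{-3/2}\big).
$$
Furthermore,
$$
\frac{w_k}{k}=\tfrac12\|x_k-z_k\|^2-\tfrac12\|x_{k-1}-z_{k-1}\|^2+O\big(\|p_k\|^2/k^2+d_k\big).
$$
Sum over $i<k\le j$. The boundary terms, including those from the index shifts, are $O(\|p_i\|+\|p_j\|)$, because $|w_k|\le C\|p_k\|$ and $\|p_k\|\le Ck$. This proves (7) with
$$
\varrho(a)=\sum_{k>i}\big(kV(k,z_k)+d_k+k^{-3/2}\big),
$$
which tends to zero because $z$ is admissible. ∎

### A.3. First-order dynamics

The following statement, in the spirit of [8, 11], contrasts with Proposition 4.6.

**Proposition A.1.** *Assume Hypothesis 1. Let $\mu>0$ be $C^1$ and nonincreasing with $\mu(t)\to0$, but not necessarily definable. Every solution of $\dot x=-\nabla\varphi_{\mu(t)}(x)$ converges to a minimizer of $\varphi$.*

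*Proof.* By (4), $\varphi_{\mu}(x)+\mathcal C\mu$ is nonincreasing along the solution, so $x$ stays in a ball $X$. Enlarge $X$ to contain the minimizers of all $\varphi_{\mu(t)}$.

Consider paths $z(t)=\hat z(\mu(t))$, with $\hat z$ definable and valued in $X$. Their coordinates are eventually monotone, so $\|\dot z\|$ is integrable near infinity. Convexity gives
$$
\frac{d}{dt}\tfrac12\|x-z\|^2\le\Gamma(t,z)-\Gamma(t,x)+C\|\dot z\| .
$$
Taking $\hat z(\mu)\in\operatorname{argmin}\varphi_\mu$ shows that $\int^\infty\Gamma(t,x(t))\,dt<\infty$. The same inequality shows that $\|x-z\|$ converges whenever $\int^\infty\Gamma(t,z(t))\,dt<\infty$.

The limits of such paths minimize $\varphi$. Let $\mathcal S'$ be the closure of the set of these limits. The covering argument of Theorem 3.4(ii), with $\hat z(\mu)$ a definable minimizer of $\varphi_\mu$ on $Y$, gives a cluster point of $x$ in $\mathcal S'$. The distance to that point converges, so $x(t)$ converges to it. ∎
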